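\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand\R{\mathbb R}
\newcommand\X{\mathbb X}
\newcommand\Pb{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\F{\mathcal F}
\newcommand\G{\mathcal G}
\newcommand\Var{\operatorname{Var}}
\newcommand\s{\sigma}
\newcommand\e{\varepsilon}
\newcommand\md{\,\mathrm d}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\gres{\gamma_{\textup{res}}}
\newcommand\gcov{\gamma_{\textup{cov}}}
\newcommand\gbias{\gamma_{\textup{bias}}}
\newcommand\Jvar{\mathcal J_{\textup{var}}}
\newcommand\Jres{\mathcal J_{\textup{res}}}
\newcommand\Jbias{\mathcal J_{\textup{bias}}}
\newcommand\Cvar{\mathcal C_{\textup{var}}}
\newcommand\Cres{\mathcal C_{\textup{res}}}
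\newcommand\Ccov{\mathcal C_{\textup{cov}}}
\newcommand\Cbias{\mathcal C_{\textup{bias}}}
\newcommand\Rpq{\mathcal R_{P,Q}}

\begin{document}

\title{A short proof of the rates for nearest-neighbour matching on unbounded supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Under covariate shift, an expectation with missing labels can be estimated by fitting a polynomial to the nearest labelled
neighbours of each target point. Viel (2026) bounded the variance and the bias of this estimator when the covariates have
unbounded support. That proof studies the joint law of the neighbourhoods of two points and relies on an earlier determinant
estimate for random design matrices. We give a short, self-contained proof that needs a single moment bound at a single point.
It also yields more. One of the two terms of the bias bound disappears, together with its integrability condition, and fewer
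neighbours are required. For transfer exponents below one, a factor in the original variance bound has to be corrected; we give
a counterexample and prove the corrected bound.
\end{abstract}

\section{Introduction}\label{intro}

Our subject is the estimation of a mean over a population whose labels are not observed. Labels are available for a second
population, in which the covariates have another distribution but the label depends on the covariates in the same way. This is
the \emph{covariate shift} model \citep{shimodaira}, and average treatment effects lead to the same problem.

Matching replaces each missing label by an average over the $k$ nearest labelled observations \citep{abadie,portier}. Its bias
dominates in high dimension. \citet{holzmann} reduced the bias by replacing the average with a least-squares polynomial fit, and
\citet{vty} extended their analysis up to the boundary of the domain. In these works the support is compact and the source
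density is bounded below. \citet{viel} replaced both assumptions by integrability conditions on the source and target
distributions. The main result of that paper is a pair of bounds on the conditional variance and the conditional bias (its
Theorems 4 and 5), from which its mean-squared error rates (Theorems 1 and 2, Corollary 1) follow.

The proof in \citet{viel} is the only one we know of in this generality. It splits the squared bias into four double integrals
and uses five lemmas. Three of them describe two neighbourhoods jointly: a conditional independence property, a negative
correlation inequality, and a bound on the inverse design matrix at one point given the neighbour radius at another. The bounds
on the design matrix rest in turn on a determinant argument of \citet{holzmann}. We use none of these tools.

The setting is as follows. We observe an i.i.d.\ sample $(X_i,Y_i)_{i\le n}$ of a pair $(X,Y)\in\R^d\times\mathcal Y$, and an
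independent i.i.d.\ sample $(X_j^*)_{j\le m}$ of the first component of a pair $(X^*,Y^*)$. The \emph{source} law $P$ of $X$ and
the \emph{target} law $Q$ of $X^*$ are carried by a Borel set $\X\subset\R^d$. The conditional law of the label given the
covariate is the same for both pairs. For a measurable real function $h$, put $g(x):=\E[h(X,Y)\mid X=x]$. The quantity to be
estimated and its estimator are
$$e(h):=\E[h(X^*,Y^*)]=\int_\X g\md Q,\qquad \hat e_L(h):=\frac1m\sum_{j=1}^m\hat h_L(X_j^*),$$
where $\hat h_L(z)=\sum_iw_i(z)h(X_i,Y_i)$ is the local polynomial fit of degree $L$ defined in Section \ref{notation}.

\bigskip

The simplification comes from three steps.
\begin{enumerate}
\item \emph{Weights.} Least-squares weights have the smallest norm among the weights that reproduce polynomials. We therefore
compare them with Lagrange interpolation weights, whose tails are bounded by factorising a polynomial in one variable.
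\item \emph{Variance.} We group the target points according to the size of their weights. Inside a group, each covariance is
bounded in terms of the point with the larger neighbourhood alone. This step holds for every fixed design.
\item \emph{Bias.} One pointwise inequality covers both the approximation error and the censoring error, and Minkowski's
inequality integrates it. No covariance has to be computed.
\end{enumerate}

Several ingredients are borrowed. The decomposition of the variance and the use of the larger of two intersecting balls are from
\citet{viel}. Cutting the neighbours into independent blocks is the device of \citet{holzmann}. The minimal norm property is the
Gauss--Markov theorem; see \citet{levin} for its use in scattered data approximation. Lemma \ref{small} is an elementary case of
the Remez-type inequalities of \citet{brudnyi} and \citet{carbery}. Conditioning on all rows of a random matrix but one is
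standard \citep{rudelson}, and \citet{mourtada} also derives inverse moments of design matrices from small-ball bounds. On
compact supports, the bias has been bounded through moments of the neighbour radius before; see \citet[Section 2.1]{holzmann} and
\citet[Proposition 1]{vty}.

Section \ref{simple} defines the estimator and states the rates for distributions with densities. Section \ref{general} states
the general bounds and compares them with the original ones. Section \ref{conclusion} concludes, and Section \ref{proofs}
contains the proofs. The one-point moment bound is proved in the Appendix.

\section{Rates in a special case}\label{simple}

\subsection{Notation}\label{notation}

Fix a norm $\norm\cdot$ on $\R^d$, a censoring radius $r_0>0$, a degree $L\ge0$ and an integer $1\le k\le n$. Closed balls are
written $B(z,r)$, Lebesgue measure is written $|\cdot|$, and $\omega:=|B(0,1)|$. The space $\Pi_L$ of polynomials on $\R^d$ of
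degree at most $L$ has dimension $K^*:=\binom{d+L}L$. We use the conventions $0\cdot\infty=0$ and $0^0=\infty^0=1$, and we put
$$s:=2L+1,\qquad q:=1+\frac1s,\qquad\nu:=\frac{k+1}{n+1}.$$

Let $\tau(z)$ be the distance from $z$ to its $(k+1)$th nearest neighbour among $X_1,\dots,X_n$, with $\tau(z):=\infty$ if $k=n$,
and let $I_k(z):=\{i:\norm{X_i-z}<\tau(z)\}$. As in \citet{viel}, we assume throughout that, for $Q$-almost all $z$, the spheres
of centre $z$ and radius $r\in[0,r_0]$ are $P$-null. Then $I_k(z)$ has $k$ elements almost surely on $\{\tau(z)\le r_0\}$.

If $\tau(z)>r_0$, all the weights $w_i(z)$ are zero. Otherwise, let $A$ be the $k\times K^*$ matrix with entries $(X_i-z)^\alpha$,
for $i\in I_k(z)$ and multi-indices $\alpha$ of degree at most $L$, and let $e_0$ be the basis vector indexed by $\alpha=0$. Then
$(w_i(z))_{i\in I_k(z)}:=A(A^\top A)^{-1}e_0$, and the other weights are zero. Thus $\hat h_L(z)$ is the value at $z$ of the
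least-squares polynomial, and $L=0$ gives the matching estimator.

This weight vector solves $A^\top w=e_0$ and is orthogonal to $\ker A^\top$. Hence it is the solution of smallest Euclidean norm
of the equations
\begin{equation}\label{reproduce}
\sum_{i\in I_k(z)}w_i\,\pi(X_i)=\pi(z)\quad\text{for all }\pi\in\Pi_L.
\end{equation}
The proofs involve only two random variables attached to a point $z$, namely
$$\Lambda(z):=k\sum_{i=1}^nw_i(z)^2\qquad\text{and}\qquad U(z):=P\big(B(z,\tau(z)\wedge r_0)\big).$$
Taking $\pi=1$ in \eqref{reproduce} and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{lone}
1\le\sum_{i=1}^n|w_i(z)|\le\Lambda(z)^{1/2}\quad\text{when }\tau(z)\le r_0.
\end{equation}

\subsection{Rates for distributions with densities}

We begin with conditions that are easy to read.
\begin{enumerate}[label=(S\arabic*), wide=0.5em, leftmargin=*]
\item\label{S1} The functions $g$ and $x\mapsto\Var(h(X,Y)\mid X=x)$ are bounded. For some $\ell\in(0,L+1]$, the derivatives of
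$g$ of order $\lceil\ell\rceil-1$ exist and are $(\ell+1-\lceil\ell\rceil)$-H\"older on $\R^d$.
\item\label{S2} The laws $P$ and $Q$ have densities $f_P$ and $f_Q$. There are positive constants $c_P,C_Q,V_P$ such that
$P(B(z,r))\ge c_Pf_P(z)r^d$ and $Q(B(z,r))\le C_Qf_Q(z)r^d$ for $z\in\X$ and $r\le2r_0$. If $L\ge1$, we also require
$f_P\le V_Pf_P(z)$ on $B(z,r_0)$.
\item\label{S3} Both $\int(f_Q/f_P)\md Q$ and $\int f_P^{-1/2}\md Q$ are finite.
\end{enumerate}

\begin{thrm}[Mean-squared error]\label{simple_mse}
Under \ref{S1}--\ref{S3}, there is a constant $C$ such that, for all $m$, $n$ and $k\ge(2L+1)K^*$,
$$\E[(\hat e_L(h)-e(h))^2]\le C\left(\frac1m+\frac1n+\left(\frac kn\right)^{1\wedge2\ell/d}\right).$$
\end{thrm}

The case $L=0$ is Theorem 1 of \citet{viel}. The case $\ell=L+1$ contains Theorem 2 of that paper, which asks for
$k\ge(2D+1)K^*$, where $D:=\sum_{i=1}^Li\binom{d+i-1}i\ge L$. For $d=6$ and $L=2$, for example, the threshold falls from $2716$
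to $140$.

\section{Rates under general conditions}\label{general}

\subsection{Variance and bias of the local polynomial estimator}

The next conditions list what the proof uses. All the functions of $z$ below are measurable, and all the requirements are for
$Q$-almost all $z\in\X$.
\begin{enumerate}[label=(B\arabic*), wide=0.5em, leftmargin=*]
\item\label{B1} There are $\ell\in(0,L+1]$, finite functions $\G,\s^2\ge0$ and polynomials $\pi_z\in\Pi_L$ such that, for
$x\in B(z,r_0)\cap\X$,
$$\Var(h(X,Y)\mid X=x)\le\s^2(z)\qquad\text{and}\qquad|g(x)-\pi_z(x)|\le\G(z)\norm{x-z}^\ell.$$
\item\label{B2} There are $d_P>0$, $\gres\in[0,1]$ and functions $p$, $\rho$, $\kappa$, with values in $(0,\infty)$, $[0,\infty]$
and $[1,\infty]$ respectively, such that, for $r\in(0,r_0]$,
$$P(B(z,r))\ge p(z)r^{d_P}\qquad\text{and}\qquad Q(B(z,2r))\le\rho(z)P(B(z,r))^{\gres}.$$
If $L\ge1$, the law $P(\cdot\mid B(z,r))$ has a density at most $\kappa(z)$ with respect to the uniform law on $B(z,r)$. If $L=0$,
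no density is needed and $\kappa:=1$.
\item\label{B3} The integral $\Jvar:=\int\kappa(z)^{2L}\big(\bar g(z)^2+\s^2(z)\big)\md Q(z)$ is finite, where
$\bar g(z):=\sup_{B(z,r_0)\cap\X}|g|$.
\end{enumerate}
For any $\gbias\in[0,\ell/d_P]$, we also define the following elements of $[0,\infty]$:
$$\Jres:=\int\kappa^{2L+1}\s^2\rho\md Q,\qquad
\Jbias:=\int\big(|g|+r_0^\ell\kappa^L\G\big)\big(r_0^{d_P}p\big)^{-\gbias}\md Q.$$
Let $\F$ be the $\s$-field generated by $X_1,\dots,X_n$. The mean-squared error equals $\E[V_{m,n}^2]+\E[B_n^2]$, where
$$V_{m,n}:=\hat e_L(h)-\E[\hat e_L(h)\mid\F],\qquad B_n:=\E[\hat e_L(h)\mid\F]-e(h).$$

\begin{thrm}[Conditional variance]\label{variance}
Assume \ref{B1}--\ref{B3} and $k\ge(2L+1)K^*$. With a constant $C$ that depends only on $d$ and $L$,
$$\E[V_{m,n}^2]\le C\left[\frac{\Jvar}m+\frac{\Jres}{k^{1-\gres}(n+1)^{\gres}}\right].$$
\end{thrm}

\begin{thrm}[Conditional bias]\label{bias}
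Assume \ref{B1}--\ref{B3} and $k\ge(2L+1)K^*$. With a constant $C$ that depends only on $d$ and $L$,
$$\E[B_n^2]\le C\,\lceil2\gbias\rceil!\;\Jbias^2\left(\frac{k+1}{n+1}\right)^{2\gbias}.$$
\end{thrm}

Adding the two bounds gives the parametric rate.

\begin{coro}[Mean-squared error]\label{mse}
Assume in addition that $\gres=1$ and $\gbias\ge1/2$, that $\Jres$ and $\Jbias$ are finite, and that
$k^{2\gbias}=O(n^{2\gbias-1})$. Then $\E[(\hat e_L(h)-e(h))^2]=O(m^{-1}+n^{-1})$.
\end{coro}

\subsection{The original conditions}\label{original}

We now recall the assumptions of \citet{viel}. They too are required for $Q$-almost all $z$.
\begin{enumerate}[label=(A\arabic*), wide=0.5em, leftmargin=*]
\item\label{A1} The variance bound in \ref{B1} holds. For some $\ell\in(0,L+1]$, the function $g$ has an extension whose
derivatives of order $\lceil\ell\rceil-1$ are $(\ell+1-\lceil\ell\rceil)$-H\"older, with constant
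$\G_\ell(z)\lceil\ell-1\rceil!$, on the intersection of $B(z,3r_0)$ with the convex hull of $\X$.
\item\label{A2} There are $d_P,d_Q>0$ and finite functions $p>0$, $\Rpq>0$ and $v(\cdot,\cdot)\ge1$ such that, for $r\in(0,r_0]$
and Borel sets $\mathcal A\subset B(0,3)^{K^*}$,
\begin{gather*}
P(B(z,r))\ge p(z)r^{d_P},\qquad Q(B(z,2r))\le\Rpq(z)r^{d_Q-d_P}P(B(z,r)),\\
\Pb\big(((X_i-z)/r)_{i\le K^*}\in\mathcal A\big)\le\big(v(z,r)p(z)r^{d_P}\big)^{K^*}|\mathcal A|.
\end{gather*}
\item\label{A3} Put $v(z):=\sup_{0<r\le r_0}v(z,r)p(z)r^{d_P}/P(B(z,r))$. For some $\gres\in[0,d_Q/d_P]$ and
$\gbias\in[0,\ell/d_P]$, the integrals
\begin{gather*}
\Cvar:=\int v^{2DK^*}(\bar g^2+\s^2)\md Q,\qquad\Cres:=\int v^{2DK^*}\s^2\,(pv)^{1-\gres}\,\Rpq\md Q,\\
\Cbias:=\int\big(|g|+v^{DK^*}\G_\ell\big)p^{-\gbias}\md Q
\end{gather*}
are finite. So is a fourth integral $\Ccov$, with its own exponent $\gcov$, which we shall not need.
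\end{enumerate}
The definition of $v(z)$ is printed in \citet{viel} with $r^d$ in place of $r^{d_P}$. We check in Section \ref{proof_original}
that the printed quantity is either equal to ours or infinite, so this reading loses nothing. Finally, put
$$\bar v(z):=\sup_{0<r\le r_0}\frac{P(B(z,r))}{p(z)r^{d_P}},\qquad
\Cres':=\int v^{2DK^*}\s^2\,(p\bar v)^{1-\gres}\,\Rpq\md Q.$$

\begin{coro}[The bounds of Viel]\label{viel_bounds}
Assume \ref{A1}--\ref{A3} and $k\ge(2L+1)K^*$, which holds in particular when $k\ge(2D+1)K^*$. Then
$$\E[V_{m,n}^2]\le C\left[\frac{\Cvar}m+\frac{\Cres'}{k^{1-\gres}(n+1)^{\gres}}\right]\qquad\text{and}\qquad
\E[B_n^2]\le C\,\Cbias^2\left(\frac{k+1}{n+1}\right)^{2\gbias}.$$
For the fixed norm and $r_0=1$, the constant $C$ depends only on $d$ and $L$. For general $r_0$ it also contains the powers
$r_0^{d_Q-\gres d_P}$, $r_0^{-\gbias d_P}$ and $r_0^{\ell-\gbias d_P}$, as it does in the original proof.
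\end{coro}

The bias bound is Theorem 5 of \citet{viel} without its additional term $\Ccov\,\nu^{\gcov}$. When $\gres=1$ we have
$\Cres'=\Cres$, so the variance bound is Theorem 4 of that paper, and its Corollary 1 follows. When $\gres<1$, our bound has
$\bar v^{1-\gres}$ where the printed one has $v^{1-\gres}$. The original proof uses the inequality
$P(B(z,r))\le p(z)v(z)r^{d_P}$, that is, $\bar v\le v$, in the second part of its Lemma 1. Whenever that inequality holds,
$\Cres'\le\Cres$ and we obtain the printed bound. We also obtain it if $v(z)$ is taken to be $\sup_rv(z,r)$, since
$\bar v(z)\le\omega\sup_rv(z,r)$.

\paragraph{Note} Without some such correction, the printed bound is false for $\gres<1$. Take $d=r_0=k=1$, $L=0$, $P=Q$ uniform on
$[0,1]$, $h(x,y)=y$, and $Y$ standard normal and independent of $X$. For every $\e\in(0,1]$, the conditions hold with $d_P=d_Q=1$,
$p=\e$, $v(z,r)=1/\e$, $\Rpq=4$, $\s^2=1$ and $\G_\ell=0$. Then $v(z)=1$, $\Cvar=1$ and $\Cres=4\e^{1-\gres}$. For fixed $n\ge2$,
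the printed bound tends to zero as $\e\to0$ and $m\to\infty$. But $V_{m,n}=\sum_iW_iY_i$, with coefficients $W_i$ that sum to one
and are independent of the labels, so $\E[V_{m,n}^2]\ge1/n$.

\section{Conclusion}\label{conclusion}

On unbounded supports, the variance and the bias of the matching and local polynomial estimators are both controlled by the
moments of $\Lambda(z)$ and $U(z)$ at one point $z$. We have not revisited the other results of \citet{viel}: the minimax lower
bound, the application to treatment effects, and the second-order bias bound for $L=0$. The last of these depends on
cancellations that our pointwise bound on the bias does not capture.

\section{Proofs}\label{proofs}

In the first two proofs, $C$ denotes constants that depend only on $d$ and $L$. The only fact we need about the law of the design
is Lemma \ref{moments}: for $Q$-almost all $z$, all $a\ge0$ and all $b\in[0,q]$,
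\begin{equation}\label{onepoint}
\E\big[\Lambda(z)^bU(z)^a\big]\le C\,\lceil a\rceil!\;\kappa(z)^{2Lb}\,\nu^a.
\end{equation}

\subsection{Proof of Theorem \ref{variance}}

Put $\xi(z):=\sum_iw_i(z)(h(X_i,Y_i)-g(X_i))$. By \ref{B1} and \eqref{lone},
$$\E[\hat h_L(z)^2\mid\F]=\Big(\sum_iw_i(z)g(X_i)\Big)^2+\E[\xi(z)^2\mid\F]\le\Lambda(z)\big(\bar g(z)^2+\s^2(z)\big).$$
Hence \eqref{onepoint} gives $\E\int\xi^2\md Q\le\E\int\hat h_L^2\md Q\le C\Jvar<\infty$, which justifies the exchanges of
integrals below. Write
$$V_{m,n}=\Big(\hat e_L(h)-\int\hat h_L\md Q\Big)+E_n,\qquad E_n:=\int\xi\md Q.$$
Given the source sample, the first term is a centred average of $m$ i.i.d.\ variables. It is therefore orthogonal to $E_n$, and
its second moment is at most $C\Jvar/m$.

To bound $E_n$, we work conditionally on $\F$. The covariance of $\xi$ is
$$c(y,z):=\E[\xi(y)\xi(z)\mid\F]=\sum_iw_i(y)w_i(z)\Var(h(X_i,Y_i)\mid X_i).$$
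The $i$th term vanishes unless $X_i$ lies in both $B(y,\tau(y))$ and $B(z,\tau(z))$. So, when $\tau(y)\le\tau(z)\le r_0$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{cov}
|c(y,z)|\le\frac{\s^2(z)}k\sqrt{\Lambda(y)\Lambda(z)}\;\mathbf 1\big(y\in B(z,2\tau(z))\big).
\end{equation}
By \eqref{lone}, the sets $A_j:=\{z:2^j\le\Lambda(z)<2^{j+1}\}$, $j\ge0$, partition $\{z:\tau(z)\le r_0\}$, outside which
$\xi=0$. Thus $E_n=\sum_{j\ge0}S_j$, where $S_j:=\int_{A_j}\xi\md Q$. The sets $A_j$ depend only on $X_1,\dots,X_n$, and
$\Lambda(y)\le2\Lambda(z)$ for $y,z\in A_j$. By the symmetry of $c$ and by \eqref{cov},
\begin{align*}
\E[S_j^2\mid\F]&\le2\iint_{A_j\times A_j}|c(y,z)|\,\mathbf 1\big(\tau(y)\le\tau(z)\big)\md Q(y)\md Q(z)\\
&\le\frac4k\int_{A_j}\s^2(z)\Lambda(z)\,Q\big(B(z,2\tau(z))\big)\md Q(z)
\le\frac4k\int_{A_j}\s^2\rho\,\Lambda\,U^{\gres}\md Q,
\end{align*}
where the last step is \ref{B2}. Next, $E_n^2\le\big(\sum_j2^{-j/s}\big)\big(\sum_j2^{j/s}S_j^2\big)$, and
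$2^{j/s}\Lambda\le\Lambda^q$ on $A_j$. Summing over $j$, we find
$$\E[E_n^2\mid\F]\le\frac Ck\int\s^2\rho\,\Lambda^q\,U^{\gres}\md Q.$$
We take expectations and apply \eqref{onepoint}. Since $2Lq\le2L+1$, this gives $\E[E_n^2]\le C\Jres\,\nu^{\gres}/k$. The theorem
follows because $k+1\le2k$. \qed

\subsection{Proof of Theorem \ref{bias}}

We have $B_n=\int\beta\md Q$, where $\beta(z):=\sum_iw_i(z)g(X_i)-g(z)$. If $\tau(z)>r_0$, then $\beta(z)=-g(z)$. Otherwise,
\eqref{reproduce} and $\pi_z(z)=g(z)$ give $\beta(z)=\sum_iw_i(z)(g-\pi_z)(X_i)$, so that
$|\beta(z)|\le\Lambda(z)^{1/2}\G(z)\tau(z)^\ell$ by \eqref{lone}. In both cases,
$$|\beta|\le\big(|g|+r_0^\ell\G\Lambda^{1/2}\big)\Big(\frac{\tau\wedge r_0}{r_0}\Big)^\ell
\le\big(|g|+r_0^\ell\G\Lambda^{1/2}\big)\Big(\frac U{r_0^{d_P}p}\Big)^{\gbias},$$
because $\ell\ge d_P\gbias$ and $U\ge p\,(\tau\wedge r_0)^{d_P}$. Minkowski's integral inequality, followed by \eqref{onepoint}
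with $a=2\gbias$ and $b\in\{0,1\}$, yields
$$\E[B_n^2]^{1/2}\le\int\E[\beta(z)^2]^{1/2}\md Q(z)\le C\big(\lceil2\gbias\rceil!\big)^{1/2}\,\Jbias\,\nu^{\gbias},$$
which is the claim. \qed

\subsection{Proof of Theorem \ref{simple_mse}}

By \ref{S3}, $f_P>0$ holds $Q$-almost everywhere. Taylor's formula gives \ref{B1} with constant $\G$ and $\s^2$. Condition
\ref{B2} holds with $d_P=d$, $\gres=1$, $p=c_Pf_P$, $\rho=2^dC_Qf_Q/(c_Pf_P)$ and, if $L\ge1$, $\kappa=\omega V_P/c_P$. Take
$\gbias=\frac12\wedge\frac\ell d$. Since $p^{-\gbias}\le1+p^{-1/2}$, the integrals $\Jvar$, $\Jres$ and $\Jbias$ are finite. It
remains to add the bounds of Theorems \ref{variance} and \ref{bias}. \qed

\subsection{Proof of Corollary \ref{viel_bounds}}\label{proof_original}

We only have to translate the conditions. Taylor's formula along the segment $[z,x]$ turns \ref{A1} into \ref{B1}, with $\G$ a
multiple of $\G_\ell$. The factor depends at most on $d$, $L$ and the norm.

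Taking a product set $\mathcal A=H^{K^*}$ in \ref{A2} gives
\begin{equation}\label{density}
\Pb\big((X-z)/r\in H\big)\le v(z,r)p(z)r^{d_P}|H|\quad\text{for Borel sets }H\subset B(0,1).
\end{equation}
Dividing by $P(B(z,r))$ shows that we may take $\kappa=\omega v$ when $L\ge1$. This function is at least one, since it bounds a
density between two probability measures. The choice $H=B(0,1)$ also gives $\bar v(z)\le\omega\sup_rv(z,r)$.

Next we check the ranges of the exponents. With $r=r_0$, \eqref{density} implies $P(B(z,t))=O(t^d)$ as $t\to0$. Hence $d_P\ge d$
and $\gbias\le L+1$. If $d_P>d$, then \eqref{density} with $H=B(0,1)$ shows that the printed version of $v(z)$ is at least
$\sup_rr^{d-d_P}/\omega=\infty$, as announced. We also have $Q(B(z,2t))=O(t^{d+d_Q-d_P})$. For Euclidean balls, the ratio
$|B(z,t)|/Q(B(z,t))$ has a finite limit as $t\to0$ for $Q$-almost all $z$ \citep[Theorem 2.12]{mattila}. So $d_Q\le d_P$, as
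\citet{viel} observes, and $\gres\le1$.

Finally, since $d_Q\ge\gres d_P$, we have for $r\le r_0$
$$Q(B(z,2r))\le\Rpq(z)\,r^{d_Q-d_P}\big(p(z)\bar v(z)r^{d_P}\big)^{1-\gres}P(B(z,r))^{\gres}\le\rho(z)P(B(z,r))^{\gres},$$
with $\rho:=r_0^{d_Q-\gres d_P}(p\bar v)^{1-\gres}\Rpq$. This proves \ref{B2}. If $L\ge1$, then $D\ge L$ and $K^*\ge2$, so
$2L+1\le2DK^*$ and $L\le DK^*$. If $L=0$, then $\kappa=1$ and $D=0$. In both cases $\Jvar$, $\Jres$ and $\Jbias$ are at most
constant multiples of $\Cvar$, $\Cres'$ and $\Cbias$, and Theorems \ref{variance} and \ref{bias} apply. \qed

\appendix

\begin{lemma}[Small values of a polynomial]\label{small}
Let $L\ge1$, let $\pi\in\Pi_L$, and let $Z$ be uniform on $B(0,1)$. For every $t>0$,
$$\Pb\big(|\pi(0)|>t\,|\pi(Z)|\big)\le2dL\,t^{-1/L}.$$
\end{lemma}
\begin{proof}
We may assume that $\pi(0)=1$ and $\eta:=t^{-1/L}<1$. The radius $R:=\norm Z$ is independent of the direction $Z/R$, and its
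density on $[0,1]$ is $dr^{d-1}\le d$. Fix the direction. Then $\pi(Z)=\prod_{j=1}^L(1-a_jR)$ for some complex numbers $a_j$,
possibly zero, that do not depend on $R$. If $|\pi(Z)|<\eta^L$, then $|1-R\operatorname{Re}a_j|<\eta$ for some $j$. Any two
solutions $r\le r'$ in $[0,1]$ of this last inequality satisfy $r/r'\ge(1-\eta)/(1+\eta)\ge1-2\eta$, hence $r'-r\le2\eta$. Each of
the $L$ events therefore has probability at most $2d\eta$.
\end{proof}

\begin{lemma}[Least-squares weights]\label{weights}
Let $L\ge1$ and $k\ge sK^*$. Let $Z_1,\dots,Z_k$ be i.i.d., with a density at most $\kappa$ with respect to the uniform law on
$B(0,1)$. Almost surely, no nonzero element of $\Pi_L$ vanishes at all the $Z_i$. Moreover, the solution $w$ of smallest
Euclidean norm of
\begin{equation}\label{reproduce0}
\sum_{i=1}^kw_i\,\pi(Z_i)=\pi(0)\quad\text{for all }\pi\in\Pi_L
\end{equation}
satisfies $\E\big[(k\sum_iw_i^2)^q\big]\le C\kappa^{2Lq}$, where $C$ depends only on $d$ and $L$.
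\end{lemma}
\begin{proof}
Consider a block of $K^*$ of the points. The zero set of a nonzero polynomial is Lebesgue-null. So, almost surely, each successive
point of the block lowers by one the dimension of the space of polynomials in $\Pi_L$ that vanish at the points seen so far. This
proves the first claim, and shows that interpolation on the block is uniquely solvable in $\Pi_L$.

For $i$ in the block, let $\pi_i\in\Pi_L$ be a nonzero polynomial that vanishes at the other points of the block. It is
determined by those points up to a factor, so we may take it independent of $Z_i$. By Lagrange's formula, the numbers
$\lambda_i:=\pi_i(0)/\pi_i(Z_i)$, completed by zeros outside the block, solve \eqref{reproduce0}. Call $T:=\sum_i\lambda_i^2$ the
cost of the block. Applying Lemma \ref{small} conditionally on $\pi_i$, we get
$$\Pb(T>t)\le\sum_i\Pb\big(|\lambda_i|>\sqrt{t/K^*}\big)\le(t_0/t)^{1/(2L)},\qquad t_0:=K^*(2dLK^*\kappa)^{2L}.$$
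The smallest cost $T^*$ in a group of $s$ disjoint blocks thus satisfies $\Pb(T^*>t)\le(t_0/t)^{1+1/(2L)}$. Since $q<1+1/(2L)$,
integrating this tail gives $\E[(T^*)^q]\le s^2t_0^q$.

Now form $N:=\lfloor k/(sK^*)\rfloor\ge k/(2sK^*)$ disjoint groups, with smallest costs $T_1^*,\dots,T_N^*$. Take the weight
vector of the cheapest block in each group, and average these $N$ vectors. The average solves \eqref{reproduce0}, and the $N$
vectors have disjoint supports. By the minimality of $w$,
$$k\sum_iw_i^2\le\frac k{N^2}\sum_{j=1}^NT_j^*\le\frac{2sK^*}N\sum_{j=1}^NT_j^*.$$
By convexity, the $q$th moment of the right-hand side is at most $(2sK^*)^qs^2t_0^q$.
\end{proof}

\begin{lemma}[Moments at one point]\label{moments}
Assume \ref{B2} and $k\ge sK^*$. For $Q$-almost all $z$, the weights $w_i(z)$ are almost surely well defined, and
\eqref{onepoint} holds for all $a\ge0$ and $b\in[0,q]$, with $C$ depending only on $d$ and $L$.
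\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{conditional}
\E[\Lambda(z)^b\mid\tau(z)]\le C\kappa(z)^{2Lb}.
\end{equation}
If $L=0$ or $\tau(z)>r_0$, then $\Lambda(z)\le1$ and there is nothing to prove. For the remaining case, fix a set $I$ of $k$
indices and let $R:=\min_{j\notin I}\norm{X_j-z}$. The event $\{I_k(z)=I,\ \tau(z)\le r_0\}$ says that $R\le r_0$ and
$\norm{X_i-z}<R$ for all $i\in I$, and on this event $\tau(z)=R$. Given the event and $(X_j)_{j\notin I}$, the points
$(X_i)_{i\in I}$ are therefore i.i.d.\ with law $P(\cdot\mid B(z,R))$, as the sphere is $P$-null. The change of variables
$Z_i:=(X_i-z)/R$ preserves $\Pi_L$ and turns \eqref{reproduce} into \eqref{reproduce0}. Lemma \ref{weights} now shows that
$A^\top A$ is invertible and gives \eqref{conditional} for $b=q$. Jensen's inequality gives it for smaller $b$.

Since $U(z)$ is a function of $\tau(z)$, it remains to bound $\E[U(z)^a]$. We use the usual quantile representation, as in
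\citet[Lemma 1]{viel}. Let $F(r):=P(B(z,r))$ and $F^{-1}(u):=\inf\{r\ge0:F(r)\ge u\}$. The case $k=n$ is trivial, since then
$\nu=1$. For $k<n$, the radius $\tau(z)$ has the law of $F^{-1}(W)$, where $W$ is the $(k+1)$th smallest of $n$ independent
uniform variables on $[0,1]$. As $F$ is continuous on $[0,r_0]$ and $F(0)=0$, we have $F(F^{-1}(u)\wedge r_0)\le u$. So, for
$j:=\lceil a\rceil$,
$$\E[U(z)^j]\le\E[W^j]=\prod_{i=1}^j\frac{k+i}{n+i}\le j!\,\nu^j.$$
Jensen's inequality gives $\E[U(z)^a]\le j!\,\nu^a$. Together with \eqref{conditional}, this proves \eqref{onepoint}.
\end{proof}

\end{document}
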